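\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\gh}{\hat{\mathbf{g}}}
\newcommand{\gb}{\bar{\mathbf{g}}}
\newcommand{\fb}{\bar{\mathbf{f}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}

\title{$O(\log T)$ Projections for Stochastic Optimization:\\ A Short Proof by Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yang, Jin and He showed that a smooth and strongly convex function can be minimized at the optimal rate using $T$ stochastic gradients and only $O(\log T)$ projections. They proved one bound in expectation and, by a much longer argument, another with high probability. We derive both from a single recursion, for the same algorithm and with the same parameters and constants. Completing a square puts all the noise of an extra-gradient step inside squared norms. The usual variance calculation then works in every $L^q$ norm: $q=1$ gives the first bound and $q=\lceil\log(1/\delta)\rceil$ gives the second. The proof needs no Bernstein inequality, peeling, union bound or exponential supermartingale. It also improves the high probability rate from $O((\log\log T+\log(1/\delta))^4/T)$ to $O(\log(1/\delta)/T)$.
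\end{abstract}

\section{Introduction}
Consider the problem
\[
\min_{\w\in\D}F(\w),
\]
where $F$ is $L$-smooth and $\lambda$-strongly convex, and is accessible only through unbiased estimates of its gradient. An algorithm is judged by the \emph{excess risk} $F(\w)-\min_{\D}F$ of the point it returns after $T$ estimates. If projecting onto $\D$ is costly, the number of projections matters too.

\citet{ZYJH} showed that an extra-gradient method with doubling batch sizes has expected excess risk $O(1/(\lambda T))$ and makes $O((L/\lambda)\log T)$ projections. They also proved a high probability bound, which accounts for most of their analysis. Their basic inequality contains two kinds of noise terms. The quadratic terms are controlled by a concentration inequality in Hilbert space and a union bound. The linear terms form a martingale with random variance, which is controlled by a case distinction, Bernstein's inequality and peeling. Altogether, the two bounds take six lemmas and three imported results.

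The obvious shortcut is to bound each batch error $\vb$ separately and to absorb the linear term by strong convexity. This leaves $\|\vb\|^2/\lambda$ where one needs $\|\vb\|^2/L$, so the rate loses a factor $L/\lambda$. We therefore ask: \emph{can the easy proof in expectation be made to give the high probability bound as well, with no loss?}

It can, for two reasons.
\begin{enumerate}
\item The step size leaves enough slack to move the linear term inside the squared distance to the optimum. All noise terms then have one form: a squared norm whose argument is perturbed by a centered vector.
\item A centered perturbation $\zeta$ raises the expectation of a squared norm by the expectation of $\|\zeta\|^2$. By a classical inequality, it raises the $L^q$ norm by at most $2q-1$ times the $L^q$ norm of $\|\zeta\|^2$.
\end{enumerate}
The resulting proof has three short lemmas, all proved here. The only outside inequalities it uses are those of Jensen, H\"older, Minkowski and Markov.

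\section{Related Work}
We review other ways of saving projections, and then the techniques closest to ours.

\subsection{Algorithms with few projections}
Gradient methods with geometrically growing batches were analyzed in expectation by \citet{BCNW} without constraints, and by \citet{JT} with constraints. \citet{ZHM} use batching to obtain simple proofs of near-optimal high probability rates for a variant of stochastic gradient descent (SGD). When $\D$ is described by a suitably regular inequality constraint, \citet{CYLZC} need only $\log_2T$ projections and \citet{YLZ} need only one. These results concern other algorithms. For the two theorems treated here, the only earlier proof we know is the original one.

\subsection{Tail bounds and moment bounds}
\citet{HLR} prove the rate $O(\log(1/\delta)/T)$ for strongly convex SGD using a generalized Freedman inequality. \citet{LNNEN} bound moment generating functions directly. To apply their method here, one would first prove a sub-Gaussian bound for the norm of a batch error, then invoke a joint exponential estimate for the linear and quadratic terms, and then choose admissible weights. In our proof, Lemma~\ref{lem:moment} replaces all three steps.

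Most of our ingredients are known. Lemma~\ref{lem:moment} is a form of the uniform smoothness of $L^p$ \citep{Pinelis,Rio,RX}, and we give its standard proof by differentiation. It has been used recursively, as a substitute for orthogonality, for products of random matrices \citep{HNTW} and for the iterates of SGD \citep{LLSW}. \citet{Bach} and \citet{BM} obtain tail bounds for averaged SGD from the moments of a potential like ours, by expanding powers and by the Burkholder--Rosenthal--Pinelis inequality, respectively. The projection estimates behind Lemma~\ref{lem:step} are the usual ones for the extra-gradient method \citep{Nem,JNT}. The induction over epochs follows \citet{HK} and \citet{ZYJH}. Our contribution is to arrange the extra-gradient estimate so that one moment inequality handles both the averaging within a batch and the accumulation of noise across steps.

\section{Stochastic Optimization of Smooth and Strongly Convex Functions}
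\subsection{Preliminaries}
Let $\D$ be a nonempty closed convex subset of a Euclidean space, and let $\Pi_\D$ be the projection onto it. The function $F$ is differentiable and satisfies, for some $0<\lambda\le L$ and all $\w,\w'\in\D$,\footnote{\citet{ZYJH} word their definition of strong convexity in terms of gradient differences. The standard inequality displayed here is the one their proofs use.}
\begin{gather*}
\|\nabla F(\w)-\nabla F(\w')\|\le L\|\w-\w'\|,\\
F(\w')\ge F(\w)+\langle\nabla F(\w),\w'-\w\rangle+\frac{\lambda}{2}\|\w'-\w\|^2 .
\end{gather*}
A call to the oracle at $\w\in\D$ returns a vector $\gh(\w)$ with $\|\gh(\w)\|\le G$, whose expectation given all earlier calls is $\nabla F(\w)$. In particular, $\|\nabla F(\w)\|\le G$. Let $\w_*$ be the minimizer of $F$ over $\D$. Then
\begin{equation}\label{eq:growth}
\frac{\lambda}{2}\|\w-\w_*\|^2\le F(\w)-F(\w_*)\le\frac{G^2}{2\lambda},\qquad\forall\,\w\in\D.
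\end{equation}
The lower bound is strong convexity at $\w_*$ combined with $\langle\nabla F(\w_*),\w-\w_*\rangle\ge0$. The upper bound is strong convexity at $\w$ combined with $Gr-\lambda r^2/2\le G^2/(2\lambda)$.

For a real random variable $Y$ and an integer $q\ge1$, write $|Y|_q=(\E|Y|^q)^{1/q}$. The error $\xi=\gh(\w)-\nabla F(\w)$ of a single call satisfies $\E\|\xi\|^2\le G^2$ and $\|\xi\|\le2G$. Hence
\begin{equation}\label{eq:v}
(2q-1)\,\bigl|\,\|\xi\|^2\bigr|_q\le v_q,\qquad\text{where } v_1=G^2\text{ and } v_q=8qG^2\text{ for } q\ge2 .
\end{equation}

\subsection{The Algorithm}
Algorithm~\ref{alg} is the method of \citet{ZYJH}, unchanged. Epoch $k$ consists of $M$ extra-gradient steps with batch size $B^k$, so it costs $2M$ projections and $2MB^k$ calls.

\begin{algorithm}[ht]
\caption{Epoch extra-gradient descent with doubling batches \citep{ZYJH}}\label{alg}
\begin{algorithmic}[1]
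\STATE \textbf{Input:} step size $\eta$, positive integers $M$, $B^1$, $T$, and a point $\w_1^1\in\D$
\STATE $k=1$
\WHILE{$2M\sum_{i=1}^kB^i\le T$}
\FOR{$t=1$ to $M$}
\STATE $\z_t^k=\Pi_\D(\w_t^k-\eta\gb_t^k)$, where $\gb_t^k$ is the average of $B^k$ new calls at $\w_t^k$
\STATE $\w_{t+1}^k=\Pi_\D(\w_t^k-\eta\fb_t^k)$, where $\fb_t^k$ is the average of $B^k$ new calls at $\z_t^k$
\ENDFOR
\STATE $\w_1^{k+1}=\frac1M\sum_{t=1}^M\z_t^k$, \ $B^{k+1}=2B^k$, \ $k=k+1$
\ENDWHILE
\STATE \textbf{Return:} $\widehat\w=\w_1^k$
\end{algorithmic}
\end{algorithm}

\subsection{The main results}
Both theorems use the parameters
\begin{equation}\label{eq:par}
\eta=\frac1{\sqrt6L},\qquad M=\frac4{\eta\lambda},\qquad B^1=\alpha\eta\lambda .
\end{equation}
As in the original statements, $M$ and $B^1$ are taken to be integers. Rounding is covered at the end of Section~\ref{sec:analysis}. The first result is Theorem~1 of \citet{ZYJH}, with $352$ in place of $384$.

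\begin{thm}\label{thm:1}
With the parameters \eqref{eq:par} and $\alpha=12$, Algorithm~\ref{alg} makes at most $T$ oracle calls and $\frac{8\sqrt6L}{\lambda}\lfloor\log_2(\frac T{96}+1)\rfloor$ projections, and
\[
\E[F(\widehat\w)-F(\w_*)]\le\frac{352\,G^2}{\lambda T}.
\]
\end{thm}

The second result bounds the tail for every choice of $\alpha$.

\begin{thm}\label{thm:2}
With the parameters \eqref{eq:par} and any $\alpha>0$, Algorithm~\ref{alg} makes at most $T$ oracle calls and $\frac{8\sqrt6L}{\lambda}\lfloor\log_2(\frac T{8\alpha}+1)\rfloor$ projections. For every $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
F(\widehat\w)-F(\w_*)\le e\left(8\alpha+2048\left\lceil\log\frac1\delta\right\rceil\right)\frac{G^2}{\lambda T}.
\end{equation}
If $\alpha\ge400\log^2(8/\delta)$, the right side is at most $32\alpha G^2/(\lambda T)$.
\end{thm}

\noindent\textbf{Remark:} Theorem~2 of \citet{ZYJH} is the bound $32\alpha G^2/(\lambda T)$ for
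\[
\alpha=\max\left\{400\log^2\frac{8M}{\tilde\delta},\ 1+64\log^2\frac{8M}{\tilde\delta}\left(\log\frac{4N}{\tilde\delta}+\frac49\log^2\frac{4N}{\tilde\delta}\right)\right\},
\]
where $\tilde\delta$ is $\delta$ divided by the number of epochs and $N=\lceil\log_2\frac{4MT}{\eta\lambda}\rceil$. Since $M\ge1$ and $\tilde\delta\le\delta$, this $\alpha$ is at least $400\log^2(8/\delta)$, so their theorem is contained in Theorem~\ref{thm:2}. Moreover, \eqref{eq:tail} shows that the enlarged batches are unnecessary. The choice $\alpha=12$ does not depend on $\delta$ and already gives the rate $O(\log(1/\delta)/T)$.

\section{Analysis}\label{sec:analysis}
We bound all moments of the excess risk while proving Theorem~\ref{thm:1}, and then read off Theorem~\ref{thm:2}. The first two lemmas are proved in the appendix.

\subsection{Proof of Theorem~\ref{thm:1}}
Within an epoch we drop the superscript $k$ from the vectors, and write the two batch errors as
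\[
\va_t=\gb_t-\nabla F(\w_t),\qquad\vb_t=\fb_t-\nabla F(\z_t).
\]
The first lemma is deterministic. The errors appear in it only inside squared norms.

\begin{lemma}\label{lem:step}
If $\eta=1/(\sqrt6L)$, then
\[
\|\w_{t+1}-\w_*\|^2+2\eta\bigl(F(\z_t)-F(\w_*)\bigr)\le\|\w_t-\w_*-\eta\vb_t\|^2+3\eta^2\|\va_t\|^2+4\eta^2\|\vb_t\|^2 .
\]
\end{lemma}

The second lemma measures the effect of a batch error on a squared norm. For $q=1$ it is just the additivity of variance.

\begin{lemma}\label{lem:moment}
Let $\bar\xi$ be the average of the errors of $B$ successive calls. Let the scalar $S\ge0$ and the vector $\x$ be bounded and determined by the earlier calls. For every real $c$ and integer $q\ge1$,
\[
\bigl|S+\|\x+c\bar\xi\|^2\bigr|_q\le\bigl|S+\|\x\|^2\bigr|_q+\frac{c^2v_q}{B}.
\]
\end{lemma}

Together they control the excess risk $\Delta_k=F(\w_1^k)-F(\w_*)$ at the start of each epoch.

\begin{lemma}\label{lem:epoch}
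If $\eta=1/(\sqrt6L)$ and $M\ge4/(\eta\lambda)$, then for every $k$ and every integer $q\ge1$,
\[
|\Delta_k|_q\le\frac{G^2}{2\lambda\,4^{k-1}}+\frac{16\eta v_q}{B^k}.
\]
\end{lemma}

\begin{proof}
In epoch $k$, define
\[
S_t=2\eta\sum_{s<t}\bigl(F(\z_s)-F(\w_*)\bigr)\ge0,\qquad P_t=S_t+\|\w_t-\w_*\|^2 .
\]
Adding $S_t$ to both sides of Lemma~\ref{lem:step} gives
\[
0\le P_{t+1}\le\bigl(S_t+\|\w_t-\w_*-\eta\vb_t\|^2\bigr)+3\eta^2\|\va_t\|^2+4\eta^2\|\vb_t\|^2 .
\]
Both $S_t$ and $\w_t$ are bounded, by \eqref{eq:growth}, and are determined before step $t$. We use the triangle inequality for $|\cdot|_q$ and apply Lemma~\ref{lem:moment} to each of the three terms, with $S=0$ and $\x=0$ for the last two. This yields
\[
|P_{t+1}|_q\le|P_t|_q+\frac{8\eta^2v_q}{B^k}.
\]
Now $P_1\le2\Delta_k/\lambda$ by \eqref{eq:growth}, and $P_{M+1}\ge S_{M+1}\ge2\eta M\Delta_{k+1}$ by convexity. Summing over $t$ and dividing by $2\eta M\ge8/\lambda$, we obtain
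\[
|\Delta_{k+1}|_q\le\frac14|\Delta_k|_q+\frac{4\eta v_q}{B^k}.
\]
The claim holds for $k=1$ by \eqref{eq:growth}. It passes from $k$ to $k+1$ because $\frac14\cdot\frac{16}{B^k}+\frac4{B^k}=\frac{16}{B^{k+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We keep $\alpha$ general until the last line. The first $k$ epochs use $2MB^1(2^k-1)$ calls, where $MB^1=4\alpha$. The algorithm therefore makes at most $T$ calls and completes
\[
K=\left\lfloor\log_2\left(\frac T{8\alpha}+1\right)\right\rfloor
\]
epochs, with $2MK=8\sqrt6LK/\lambda$ projections. Since $4^{-K}\le2^{-K}\le16\alpha/T$ and $B^{K+1}=2^K\alpha\eta\lambda$, Lemma~\ref{lem:epoch} gives
\begin{equation}\label{eq:main}
|F(\widehat\w)-F(\w_*)|_q=|\Delta_{K+1}|_q\le\frac{8\alpha G^2+256\,v_q}{\lambda T}.
\end{equation}
For $q=1$ and $\alpha=12$, the numerator is $352\,G^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}
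\begin{proof}
The calls and projections were counted above. Take $q=\lceil\log(1/\delta)\rceil$, and let $U$ be the right side of \eqref{eq:main}. By Markov's inequality,
\[
\Pr[\Delta_{K+1}>eU]\le\frac{\E[\Delta_{K+1}^q]}{(eU)^q}\le e^{-q}\le\delta .
\]
Since $v_q\le8qG^2$, this proves \eqref{eq:tail}. Finally, $\log(8/\delta)\ge q+1$. So if $\alpha\ge400\log^2(8/\delta)$, then $\alpha\ge400(q+1)^2\ge800q$, and $e(8\alpha+2048q)\le10.56\,e\,\alpha<32\alpha$.
\end{proof}

\noindent\textbf{Remark (rounding):} Lemma~\ref{lem:epoch} still applies if $M$ and $B^1$ in \eqref{eq:par} are rounded up. There are then $K=\lfloor\log_2(T/(2MB^1)+1)\rfloor$ epochs and $2MK$ projections. Using $2^{-K}\le4MB^1/T$ and $\eta M\le5/\lambda$, we get, in place of \eqref{eq:main},
\[
|\Delta_{K+1}|_q\le\frac{8(MB^1)^2G^2}{\lambda T^2}+\frac{320\,v_q}{\lambda T}.
\]

\noindent\textbf{Remark (unbounded gradients):} \citet{ZYJH} state without proof that their results extend to oracles with $\E\exp(\|\gh\|^2/G^2)\le e$, given the earlier calls. The proof above covers this case. Jensen's inequality gives $\E\|\gh\|^2\le G^2$, so \eqref{eq:growth} and $v_1=G^2$ remain valid. From $y^q\le(q/e)^qe^y$ for $y\ge0$ we get $\E\|\gh\|^{2q}\le(qG^2)^q$, and so $|\,\|\xi\|^2|_q\le(\sqrt q+1)^2G^2\le2(q+1)G^2$. Thus \eqref{eq:v} and \eqref{eq:main} hold with $v_q=4(q+1)^2G^2$ for $q\ge2$. Theorem~\ref{thm:1} is unchanged. So is the bound $32\alpha G^2/(\lambda T)$ of Theorem~\ref{thm:2}, because $\alpha\ge400(q+1)^2$ still gives $256\,v_q\le2.56\,\alpha G^2$.

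\section{Conclusion}
The two guarantees of \citet{ZYJH} are instances of the single moment bound \eqref{eq:main}, whose proof is a variance calculation carried out in $L^q$. Within an epoch, the argument uses only Lemma~\ref{lem:step} and the order in which the samples are drawn. It would be interesting to see whether accelerated and composite methods can be analyzed equally briefly by completing a square in the same way.

\appendix

\section{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Drop the index $t$ and write $\w_+=\w_{t+1}$. If $\vp=\Pi_\D(\w-\eta\g)$ and $\vu\in\D$, then $\langle\w-\eta\g-\vp,\vu-\vp\rangle\le0$, or equivalently
\[
2\eta\langle\g,\vp-\vu\rangle\le\|\w-\vu\|^2-\|\vp-\vu\|^2-\|\w-\vp\|^2 .
\]
Applied to the two projections of the step, this gives the first two of the following five relations:
\begin{align*}
2\eta\langle\fb,\w_+-\w_*\rangle&\le\|\w-\w_*\|^2-\|\w_+-\w_*\|^2-\|\w-\w_+\|^2,\\
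2\eta\langle\gb,\z-\w_+\rangle&\le\|\w-\w_+\|^2-\|\z-\w_+\|^2-\|\w-\z\|^2,\\
2\eta\langle\fb-\gb,\z-\w_+\rangle&\le\|\z-\w_+\|^2+3\eta^2\|\va\|^2+3\eta^2\|\vb\|^2+\tfrac12\|\w-\z\|^2,\\
2\eta\langle\vb,\w-\z\rangle&\le2\eta^2\|\vb\|^2+\tfrac12\|\w-\z\|^2,\\
2\eta\langle\vb,\w_*-\w\rangle&=\|\w-\w_*-\eta\vb\|^2-\|\w-\w_*\|^2-\eta^2\|\vb\|^2 .
\end{align*}
The third and fourth follow from $2\langle\x,\vu\rangle\le\|\x\|^2+\|\vu\|^2$. In the third we also used
\[
\|\fb-\gb\|^2\le3\bigl(\|\va\|^2+\|\vb\|^2+L^2\|\w-\z\|^2\bigr)\qquad\text{and}\qquad3\eta^2L^2=\tfrac12 .
\]
The fifth completes the square.

Now add the five relations. The left sides sum to $2\eta\langle\fb-\vb,\z-\w_*\rangle=2\eta\langle\nabla F(\z),\z-\w_*\rangle$, which is at least $2\eta(F(\z)-F(\w_*))$ by convexity. The right sides sum to
\[
\|\w-\w_*-\eta\vb\|^2-\|\w_+-\w_*\|^2+3\eta^2\|\va\|^2+4\eta^2\|\vb\|^2 .\qedhere
\]
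\end{proof}

\section{Proof of Lemma~\ref{lem:moment}}
\begin{proof}
It suffices to show that if $S\ge0$, $\x$ and $\zeta$ have finite moments of all orders and $\E[\zeta\mid S,\x]=0$, then
\begin{equation}\label{eq:one}
\bigl|S+\|\x+\zeta\|^2\bigr|_q\le\bigl|S+\|\x\|^2\bigr|_q+(2q-1)\bigl|\,\|\zeta\|^2\bigr|_q .
\end{equation}
Indeed, we can then add the scaled errors $\zeta=c\xi_i/B$ of the $B$ calls to $\x$ one at a time. By \eqref{eq:v}, each costs at most $c^2v_q/B^2$.

Replacing $S$ by $S+\varepsilon$ and letting $\varepsilon\downarrow0$ at the end, we may assume $S>0$. Put $Y(s)=S+\|\x+s\zeta\|^2$ and $h(s)=\E[Y(s)^q]$, a positive polynomial in $s$. We have
\[
Y'=2\langle\x+s\zeta,\zeta\rangle,\qquad(Y')^2\le4Y\|\zeta\|^2,\qquad Y''=2\|\zeta\|^2 .
\]
Since $\E[\zeta\mid S,\x]=0$, we get $h'(0)=0$. Furthermore,
\begin{align*}
h''&=\E\bigl[qY^{q-1}Y''+q(q-1)Y^{q-2}(Y')^2\bigr]\\
&\le2q(2q-1)\,\E\bigl[Y^{q-1}\|\zeta\|^2\bigr]\le2q(2q-1)\,h^{1-1/q}\,\bigl|\,\|\zeta\|^2\bigr|_q ,
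\end{align*}
where the last step is H\"older's inequality. Because $y\mapsto y^{1/q}$ is concave, the function $\varphi=h^{1/q}$ satisfies
\[
\varphi'(0)=0,\qquad\varphi''\le\tfrac1q\,h^{1/q-1}h''\le2(2q-1)\bigl|\,\|\zeta\|^2\bigr|_q .
\]
Integrating twice gives $\varphi(1)\le\varphi(0)+(2q-1)|\,\|\zeta\|^2|_q$, which is \eqref{eq:one}.
\end{proof}

\end{document}
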